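# Third and Fourth Moments at the Cost of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, after two passes over a data set in $\mathbb R^n$, its third and fourth moment tensors can be contracted as fast as matrices. We assume nothing about rank, incoherence or stable rank. The error is $\epsilon$ times the largest absolute directional moment, which is the spectral norm of the tensor if the order is even or the data are nonnegative. Up to factors $\tilde O(\epsilon^{-2})$, we obtain:

*(a) compression:* the third moment of nonnegative data fits in $n^{11/8}$ numbers, fewer than any sparse tensor can achieve;

*(b) contraction:* any slice of a third or fourth moment, and hence any power iteration, takes time $n$ for nonnegative data and $n^2$ for arbitrary data;

*(c) lower bounds:* these exponents for space and for slices are optimal.

For arbitrary data the previous time bounds were $n^{5/2}$ and $n^3$. The new samplers choose what to read after seeing the vector being contracted.

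## 1 Introduction

Estimators for topic models, mixtures and independent components often factor a moment tensor $\mathcal T=\sum_{l=1}^pX_l^{\otimes d}$, where $X_l\in\mathbb R^n$ and $d$ is 3 or 4 (Anandkumar et al., 2014). Iterative factorization methods access $\mathcal T$ through contractions. We study the *slice*
$$\mathcal T[u]=\mathcal T(I,I,u,\dots,u)=\sum_l\langle X_l,u\rangle^{d-2}X_lX_l^\top .$$
It gives the value, gradient and Hessian of the form $\mathcal T(u,\dots,u)$. In particular, a power iteration is $u\mapsto\mathcal T[u]u$ followed by normalization.

Bhojanapalli and Sanghavi (2015) proposed sampling as a way to reduce the extra cost of tensors over matrices. For $d=3$, they build from the samples a surrogate with $\tilde O(n^{3/2}/\epsilon^2)$ entries. Its error is $\epsilon\sqrt n\sum_i\|X^i\|^3$, where $X^i$ are the rows of the data matrix $X$. This can far exceed $\|\mathcal T\|$: for $X=I$ it is $\epsilon n^{3/2}\|\mathcal T\|$.

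We ask whether the extra cost can be removed altogether, with error relative to
$$\sigma(X)=\max_{\|u\|=1}\|u\|_X^d,\qquad \|u\|_X=\Big(\sum_l|\langle X_l,u\rangle|^d\Big)^{1/d}.$$
Hölder's inequality gives $\|\mathcal T\|\le\sigma(X)$, with equality if $d$ is even or $X\ge0$. For odd $d$ and signed data some such scale is needed, because every symmetric tensor is then a moment tensor.

**Our contributions:** The answer is yes for orders three and four. The table omits factors $\tilde O(\epsilon^{-2})$.

| Data | Order | Space | Time per slice |
|---|---|---|---|
| nonnegative | 3 | $n^{11/8}$ | $n$ |
| nonnegative | 4 | $n^{5/3}$ | $n$ |
| arbitrary | 3 | $n^{5/2}$ | $n^2$ |
| arbitrary | 4 | $n^3$ | $n^2$ |

The space bounds in the last two rows were known. To our knowledge, the other six bounds are new.

- *Direct compression from samples.* We approximate $\mathcal T$ by a sum of sparse rank-one tensors, in two passes and nearly linear time. For nonnegative data and every order $d$, the size is $\tilde O(n^{1+d(d-2)/(4d-4)}/\epsilon^2)$.
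- *Linear time contraction.* For $d\le4$, a slice can be computed from $\tilde O(n/\epsilon^2)$ of these numbers.
- *Quadratic time contraction for signed samples.* For arbitrary data and $d\le4$, a slice takes time $\tilde O(n^2/\epsilon^2)$. With more preprocessing, the error is multiplicative in every direction.
- *Lower bounds.* Every exponent in the table is optimal. The nonnegative space bound is optimal in both $n$ and $\epsilon$, at every order. For signed data and samplers whose preprocessing uses only magnitudes, four is the last order that allows quadratic time.

Section 2 reviews earlier work. Sections 3–5 give the algorithms, and Section 6 gives the lower bounds. Proofs are in the appendices.

## 2 Background

**Tensor sparsification:** Write $\mathrm{sr}=\|\mathcal T\|_F^2/\|\mathcal T\|^2$. Nguyen et al. (2015) obtain error $\epsilon\|\mathcal T\|$ with $\tilde O(n^{d/2}\mathrm{sr}/\epsilon^2)$ entries. Xia and Yuan (2017) improve this to $\tilde O(n\,\mathrm{sr}/\epsilon^2+n^{d/2}\mathrm{sr}^{1/2}/\epsilon)$. Lucca and Pesenti (2026) and Zhou and Zhu (2026) prove sharper norm bounds for sparse random tensors. No sparse tensor can avoid the term $n^{d/2}$ (Section 3, Remark 2).

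**Fast contraction:** Contracting the samples directly costs $O(np)$ per vector (Sherman and Kolda, 2020). Wang et al. (2015) use sketches, and Song et al. (2016) sample entries according to the query vector. Their errors scale with $\|\mathcal T\|_F$, so a power iteration with error $\epsilon\|\mathcal T\|$ costs $\tilde O(n\,\mathrm{sr}/\epsilon^2)$. The stable rank is $n$ already for $X=I$, and it can be of order $n^2$ for a fourth moment.

**Coresets and subspace sketches:** A weighted set of $\tilde O(n^{d/2}/\epsilon^2)$ samples preserves all directional moments (Bourgain et al., 1989; Guédon and Rudelson, 2007; Cohen and Peng, 2015). Chhaya et al. (2020) use coresets for tensor factorization. Contracting such a set costs $\tilde O(n^{d/2+1}/\epsilon^2)$. Li et al. (2020) show that a sketch of $\|u\|_X$ valid for all $u$ needs $\Omega(n^{d/2+1})$ bits, so a faster method cannot read its whole sketch. They also note that $\tilde O(n^{d/2})$ bits suffice for the scalar $\|u\|_X$ at one fixed $u$.

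**Techniques we borrow:** Our uniform concentration lemma adapts the chaining arguments of Guédon and Rudelson (2007) and Rudelson and Vershynin (2008). Interpolation bounds like Lemma B.1 are familiar from the study of $2\to q$ norms (see Bhaskara, 2012). Section 4 combines the Schur test with the two-step sampling of Cohen and Lewis (1999). Section 5 uses random thresholds, as in precision sampling (Andoni et al., 2011), and length-squared estimates of inner products (Clarkson et al., 2012).

**Notation:** The order $d\ge3$ is fixed. The letter $C$ denotes sufficiently large constants depending on $d$. We take $0<\epsilon<1$ and $L=\log(2n/\epsilon)$, and $\tilde O$ hides logarithmic factors. "W.h.p." means with probability at least $1-n^{-10}$; the exponent can be raised by changing constants. Running times count arithmetic operations.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices and tensors. Absolute values are entrywise. We assume that $X$ has no zero row or column.

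Put $N=\sum_l\|X_l\|^d$. Throughout, $x$ is the random unit vector equal to $X_l/\|X_l\|$ with probability $\|X_l\|^d/N$. Thus
$$\mathcal T=N\,\mathbb E\,x^{\otimes d},\qquad \|u\|_X^d=N\,\mathbb E|\langle x,u\rangle|^d.$$
Finally,
$$g=n^{d/(4d-4)},$$
which is $n^{3/8}$ for $d=3$ and $n^{1/3}$ for $d=4$.

## 3 Direct Tensor Compression from Samples

We draw samples and then sparsify each one independently in every mode. The rate at which an entry is kept has two terms. One controls the length of the sparsified vector. The other stops any coordinate from acquiring a large $d$-th moment.

**Algorithm:** {*Input:* data $X$, accuracy $\epsilon$; *Output:* $\widehat{\mathcal T}$ in factored form.}

- In one pass compute $N$, $a=\mathbb E|x|$ and $\mathbb E\|x\|_1^2$. Define
$$b_i=g\Big(\frac{a_i}{\|a\|}\Big)^{1/(d-1)},\qquad q_i(x)=|x_i|\,(\|x\|_1+b_i),\qquad s(x)=\sum_iq_i(x).$$
- Using $\mathbb Es=\mathbb E\|x\|_1^2+\langle a,b\rangle$, set $\mu=\max\{g^{-2},\mathbb Es/(2n)\}$ and $m=\lceil CL^3\mu^{-d/2}/\epsilon^2\rceil$.
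- In a second pass draw independent copies $x_1,\dots,x_m$ of $x$. For each $j$, form $d$ independent sparsifications $y_j^1,\dots,y_j^d$ of $x_j$, as described below.
- Return $\widehat{\mathcal T}=\frac Nm\sum_jy_j^1\otimes\cdots\otimes y_j^d$.

**Sampling:** To sparsify $x$, tile $[0,s(x))$ with intervals of lengths $q_i(x)$, in increasing order of $b_i$. Draw one uniform point from each cell $[c,c+1)$, for integers $0\le c<s(x)$, independently. Start from $y=0$. For each point in interval $i$, add $\operatorname{sgn}(x_i)/(\|x\|_1+b_i)$ to $y_i$. A point beyond $s(x)$ adds nothing.

**Theorem 3.1.** *For every $X$, w.h.p.*
$$\|\widehat{\mathcal T}-\mathcal T\|\le\epsilon\,\sigma(|X|),$$
*and the vectors $y_j^k$ have $O(ng^{d-2}L^3/\epsilon^2)$ nonzero entries in total. For nonnegative data the error is $\epsilon\|\mathcal T\|$.*

**Remarks:**

**1.** For $d=3$ and any signs, the triangle and Hölder inequalities give
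$$\sigma(|X|)\le\Big(\sum_i\|X^i\|_3^2\Big)^{3/2}\le\sqrt n\sum_i\|X^i\|^3.$$
So the error bound is never worse than that of Bhojanapalli and Sanghavi, while the size drops from $n^{3/2}$ to $n^{11/8}$.

**2.** The factored form is essential. Let $v=\mathbf 1/\sqrt n$ and $\|\mathcal S-v^{\otimes d}\|\le1/2$. The entries of $\mathcal S$ are at most $3/2$ in magnitude, and $\mathcal S(v,\dots,v)\ge1/2$. Hence $\mathcal S$ has at least $n^{d/2}/3$ nonzero entries.

**3.** The proof shows that $\|y_j^k\|\le3$ and $N\le g^d\sigma(|X|)$. Each stored entry can therefore be rounded to $O(L)$ bits.

**Computation complexity:** Each selected column is sorted once, and each random point is located by binary search. The time is $\tilde O(\mathrm{nnz}(X)+ng^{d-2}/\epsilon^2)$. The algorithm never needs to know $\sigma(|X|)$.

## 4 Linear Time Tensor Contraction

Let $z_j=\sum_k|y_j^k|$ and $s_j=\mathrm{nnz}(z_j)$. We would like to sample term $j$ of $\widehat{\mathcal T}[u]$ in proportion to $\langle z_j,|u|\rangle^{d-2}$, but there is no time to compute these numbers. We use upper bounds that are linear in $(|u_i|)_i$ or in $(u_i^2)_i$.

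**Sampling:** During preprocessing, find a positive vector $\varphi$ with $A\varphi\le4\|A\|\varphi$, where $A=\sum_js_jz_jz_j^\top$. Lemma C.1 does this in time nearly linear in the size of $\widehat{\mathcal T}$. For a unit vector $u$, define
$$w_j=\begin{cases}\langle z_j,|u|\rangle,&d=3,\\[2pt](3d)^{d-4}\,\langle z_j,\varphi\rangle\sum_iz_{ji}u_i^2/\varphi_i,&d\ge4.\end{cases}$$

**Algorithm:** {*Input:* $\widehat{\mathcal T}$, unit vector $u$; *Output:* $\widehat H$ in factored form.}

- Compute $W=\sum_jw_j$ and $W'=\sum_js_jw_j$. If $W=0$, return $0$.
- Set $\Gamma=CL\,ng^{\max\{d-4,0\}}/\epsilon^2$ and $B=\lceil\Gamma W/W'\rceil$.
- Draw $B$ independent indices $j$ with probabilities $w_j/W$. Return the average of the corresponding matrices
$$Y_j=\frac{NW}{m}\,\frac{c_j}{w_j}\,y_j^1(y_j^2)^\top,\qquad c_j=\prod_{k=3}^d\langle y_j^k,u\rangle.$$

**Theorem 4.1.** *W.h.p. over the construction of $\widehat{\mathcal T}$, the following holds for every unit vector $u$. The algorithm takes expected time $\tilde O(ng^{\max\{d-4,0\}}/\epsilon^2)$, and w.h.p. over its own randomness*
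$$\|\widehat H-\mathcal T[u]\|\le2\epsilon\,\sigma(|X|).$$
*In particular, for nonnegative data and $d\in\{3,4\}$, it achieves error $2\epsilon\|\mathcal T\|$ in expected time $\tilde O(n/\epsilon^2)$.*

**Remarks:**

**1.** The matrix $\widehat H$ can be applied to a vector within the same time.

**2.** One preprocessing event serves all $u$, and each query uses fresh randomness. Queries may therefore depend on earlier answers. The same is true in Section 5.

### 4.1 Discussion

At order three, the Schur test also handles tensors given by their entries.

**Theorem 4.2.** *Any symmetric order-3 tensor $\mathcal S$ can be preprocessed in time $\tilde O(n+\mathrm{nnz}(\mathcal S))$ so that, for any unit vector $u$, the vector $\mathcal S(I,u,u)$ can be estimated in time $\tilde O(n/\epsilon^2)$ with error at most $\epsilon\,\big\||\mathcal S|\big\|$, w.h.p.*

Since $\||\mathcal S|\|\le\|\mathcal S\|_F$, this strengthens the Frobenius-norm guarantee for one contraction on every tensor. For nonnegative tensors the error is relative.

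## 5 Quadratic Time Contraction for Signed Samples

With mixed signs, $\sigma(|X|)$ can be much larger than $\sigma(X)$. We now obtain the smaller error. We store a standard sample of columns. At query time we accept $x_j$ with probability $|\langle x_j,u\rangle|^{d-2}$, by comparing the inner product with a random threshold. Most comparisons can be settled from a few coordinates.

**Algorithm:** {*Input:* stored independent copies $x_1,\dots,x_m$ of $x$, with $m=\lceil CL^3n^{d/2}/\epsilon^2\rceil$, and a unit vector $u$; *Output:* $\widehat H$ in factored form.}

Write $\alpha_j=\langle x_j,u\rangle$ and $\pi_0=n^{-(d-2)/2}$.

- Average $|\alpha_j|^{d-2}$ over $\lceil CL/\pi_0\rceil$ uniformly random indices. Add $\pi_0$, and call the result $\hat\pi$.
- Repeat the following trial $R=\lceil CLn/(\epsilon^2\hat\pi)\rceil$ times.
  1. Draw $j$ uniformly. Draw $\theta\in[0,1]$ with $\mathbb P(\theta\le t)=t^{d-2}$.
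  2. If $\theta\ge n^{-1/2}$, estimate $\alpha_j$ to within $\theta/4$ from $O(L/\theta^2)$ sampled coordinates. Reject if the estimate has magnitude below $3\theta/4$.
  3. If the trial has not been rejected, compute $\alpha_j$ exactly. Accept if $|\alpha_j|\ge\theta$.
- Return $\widehat H=\frac NR\sum_{\text{accepted}}\operatorname{sgn}(\alpha_j)^{d-2}x_jx_j^\top$.

**Theorem 5.1.** *For every $X$, w.h.p. over the stored sample, the following holds for every unit vector $u$. The algorithm takes expected time $\tilde O(n^{\max\{2,d/2\}}/\epsilon^2)$ and returns $O(nL/\epsilon^2)$ terms in expectation. Moreover:*

*(a) W.h.p., $\|\widehat H-\mathcal T[u]\|\le C\epsilon\,\sigma(X)$.*

*(b) If the algorithm is run in the basis constructed in Appendix D, then w.h.p.*
$$|v^\top(\widehat H-\mathcal T[u])\,w|\le C\epsilon\,\|u\|_X^{d-2}\|v\|_X\|w\|_X\qquad\text{for all }v,w.$$

**Remarks:**

**1.** Part (b) involves no condition number. For $d=4$, it gives the value, gradient and Hessian of $\|X^\top u\|_4^4$ in time $\tilde O(n^2/\epsilon^2)$.

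**2.** The slices from either theorem suffice to refine orthogonal factors. The next lemma is the usual local analysis of the power method (compare Anandkumar et al., 2014). It assumes a good starting point; we do not address initialization.

**Lemma 5.2.** *Let $d\in\{3,4\}$ and $\mathcal T=\sum_i\lambda_iU_i^{\otimes d}+\mathcal E$, with orthonormal $U_i$ and $\lambda_i>0$. Put $\rho=\lambda_{\max}/\lambda_{\min}$. Suppose each slice has error at most $\delta$, where $\|\mathcal E\|+\delta\le\lambda_{\min}/(64\rho)$. From a unit vector within $1/(8\rho)$ of $U_i$, $t$ steps of $u\leftarrow\widehat Hu/\|\widehat Hu\|$ give*
$$\|u-U_i\|\le2^{-t}+8(\|\mathcal E\|+\delta)/\lambda_{\min}.$$

**Computation and memory:** The sample occupies $\tilde O(n^{d/2+1}/\epsilon^2)$ numbers. It is drawn in two passes, in time nearly linear in $\mathrm{nnz}(X)$ plus its size. The change of basis in (b) adds $\tilde O(pn^2)$ preprocessing time.

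## 6 Lower Bounds

Call a randomized encoding of data sets an *$\epsilon$-sketch* if, for every $X$ and every fixed unit vector $u$, one can decode $\mathcal T[u]u$ from it to within $\epsilon\sigma(X)$ with probability at least $2/3$. This asks less than our algorithms provide.

**Theorem 6.1.** *There is $\epsilon_0>0$, depending only on $d$, such that the following hold for large $n$ and data in dimension $2n+1$.*

*(a) For $1/g\le\epsilon\le\epsilon_0$, an $\epsilon$-sketch of nonnegative data needs $\Omega(ng^{d-2}/\epsilon^2)$ bits. An $\epsilon_0$-sketch of arbitrary data needs $\Omega(n^{d/2+1})$ bits.*

*(b) In the worst case, describing a single slice to within $\epsilon_0\sigma(X)$ takes $\Omega(n^2)$ bits for arbitrary data and $\Omega(n)$ bits for nonnegative data.*

*(c) Suppose an algorithm is given $|X|$ and $u$, and estimates $\mathcal T(u,\dots,u)$ to within $\epsilon_0\sigma(X)$ with probability at least $2/3$. Then it must read $\Omega(n^{d/2})$ entries of $X$ in the worst case.*

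**Remarks:**

**1.** The second claim of (a) is the counterpart of the bound of Li et al. (2020), and comes at no extra cost from our proof of the first claim.

**2.** The preprocessing in Theorem 5.1(a) selects columns by their norms alone. By (c), its query exponent is optimal among such methods for all $d\ge4$.

**3.** We do not determine the optimal query time of unrestricted data structures for $d\ge5$. We also leave open the optimal dependence of the query time on $\epsilon$.

## A Concentration results

**Lemma A.1** (Rosenthal, 1970). *Independent nonnegative variables $\xi_c$ satisfy*
$$\mathbb E\Big(\sum_c\xi_c\Big)^d\le C\Big[\Big(\sum_c\mathbb E\xi_c\Big)^d+\sum_c\mathbb E\xi_c^d\Big].$$

**Lemma A.2** (Matrix Bernstein; Tropp, 2012). *Let $Y$ be a random matrix with at most $n$ rows and columns. Suppose $\|Y\|\le M$, and both $\|\mathbb EYY^\top\|$ and $\|\mathbb EY^\top Y\|$ are at most $MV$. For $0<\delta\le1$, the average of at least $CM\log n/(\delta^2V)$ independent copies is within $\delta V$ of $\mathbb EY$, w.h.p.*

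**Lemma A.3.** *Let $K$ be a subset of the Euclidean unit ball, and let $0<h\le r$. Let $\psi$ be 1-Lipschitz, with $|\psi|\le h$ on $[-r,r]$. Let $(y^1,\dots,y^d)$ be a random tuple of vectors of norm at most $r$, such that $\mathbb E|\psi(\langle y^k,u\rangle)|^d\le\kappa$ for all $k$ and all $u\in K$. For $m\ge2$ independent copies of the tuple, put*
$$Z=\sup_{u_1,\dots,u_d\in K}\Big|\frac1m\sum_j\prod_k\psi(\langle y_j^k,u_k\rangle)-\mathbb E\prod_k\psi(\langle y^k,u_k\rangle)\Big|.$$

*(i) $\mathbb EZ\le C(\sqrt{\kappa\Delta}+\Delta)$, where $\Delta=r^2h^{d-2}(\log m)^3/m$.*

*(ii) If $r=O(1)$, $(2n)^{-d}\le\kappa=O(1)$ and $m\ge CL^3/(\epsilon^2\kappa)$, then $Z\le\epsilon\kappa$ w.h.p.*

*Proof.* Condition on the sample, and define
$$S_k=\sup_{u\in K}\sum_j|\psi(\langle y_j^k,u\rangle)|^d,\qquad S=\max_kS_k,\qquad\|u\|_y=\max_{j,k}|\langle y_j^k,u\rangle|.$$
Let $F(u_1,\dots,u_d)\in\mathbb R^m$ be the vector of the $m$ products in $Z$.

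By AM–GM, the squared product of $d-1$ numbers in $[-h,h]$ is at most $h^{d-2}$ times the mean of their absolute $d$-th powers. Changing one argument of $F$ at a time therefore gives
$$\|F(u_1,\dots,u_d)-F(u'_1,\dots,u'_d)\|\le d\sqrt{h^{d-2}S}\,\max_k\|u_k-u'_k\|_y.$$
For the same reason, $\|F\|\le D:=r\sqrt{h^{d-2}S}$.

The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) says that the Euclidean ball has a $\delta$-net in $\|\cdot\|_y$ of log-size at most $C(\mathbb E\|G\|_y/\delta)^2$, where $G$ is standard Gaussian. Here $\mathbb E\|G\|_y\le Cr\sqrt{\log m}$. So the range of $F$ has a Euclidean $D\delta$-net of log-size at most $C\delta^{-2}\log m$.

Let $\xi$ be a vector of independent signs. Dudley's bound, stopped at $\delta=m^{-1/2}$ with Cauchy–Schwarz for the remainder, gives
$$\mathbb E_\xi\sup|\langle\xi,F\rangle|\le CD\Big(1+\int_{m^{-1/2}}^1\frac{\sqrt{\log m}}{\delta}\,d\delta\Big)\le CD(\log m)^{3/2}.$$
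By symmetrization, $\mathbb EZ\le C\sqrt{\Delta\,\mathbb ES/m}$.

Apply this inequality to the tuple $(y^k,\dots,y^k)$ and the function $|\psi|$. It yields $\mathbb ES_k/m\le\kappa+C\sqrt{\Delta\,\mathbb ES_k/m}$. Hence $\mathbb ES/m\le C(\kappa+\Delta)$, which proves (i).

Each product is bounded by $h^d$ and has second moment at most $h^d\kappa$. Talagrand's inequality (Bousquet, 2002) gives, with probability at least $1-e^{-t}$,
$$Z\le2\,\mathbb EZ+C\big(\sqrt{h^d\kappa t/m}+h^dt/m\big).$$
Taking $t=C\log n$ proves (ii). ∎

## B Proofs of Section 3

In this appendix and the next, put
$$\kappa=\sigma(|X|)/N=\max_{\|u\|=1}\mathbb E\langle|x|,|u|\rangle^d\le1.$$
We begin with the properties of the sampling rates.

**Lemma B.1.** *We have $\kappa\ge g^{-d}$.*

*Proof.* Hölder's inequality gives $1=\|x\|^{2(d-1)}\le\|x\|_1^{d-2}\|x\|_d^d$. Testing the definition of $\kappa$ on coordinate vectors gives $\mathbb E\|x\|_d^d\le n\kappa$. Testing it on $\mathbf 1/\sqrt n$ gives $\mathbb E\|x\|_1^d\le n^{d/2}\kappa$. By Jensen's inequality,
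$$n\kappa\ge\mathbb E\|x\|_1^{-(d-2)}\ge(\sqrt n\,\kappa^{1/d})^{-(d-2)}.$$
Thus $\kappa^{(2d-2)/d}\ge n^{-d/2}=g^{-(2d-2)}$. ∎

**Lemma B.2.** *We have $a_i\le\kappa b_i^{d-1}$ for every $i$, and $1\le s(x)\le2n$, and*
$$\big(\mathbb E\,s(x)^{d/2}\big)^{2/d}\le2n\kappa^{2/d}.$$
*Consequently $\mu\le\kappa^{2/d}$.*

*Proof.* First, $\|a\|=\mathbb E\langle|x|,a/\|a\|\rangle\le\kappa^{1/d}$. So $a_i/b_i^{d-1}=\|a\|g^{1-d}\le\kappa$ by Lemma B.1.

By Hölder's inequality,
$$\|b\|\le g\,n^{(d-2)/(2d-2)}=n/g\le n\kappa^{1/d}.$$
Since $s(x)=\|x\|_1^2+\langle|x|,b\rangle$, we get $1\le s(x)\le2n$. The $L_{d/2}$ norm of the first summand is at most $n\kappa^{2/d}$. That of the second is at most $\|b\|\kappa^{1/d}\le n\kappa^{2/d}$. The bound on $\mu$ follows from these estimates and Lemma B.1. ∎

**Lemma B.3.** *A sparsification $y$ of $x$ satisfies $\mathbb E[y\mid x]=x$, $1\le\mathrm{nnz}(y)\le2s(x)$ and $\|y\|\le3$. For every unit vector $u$, $\mathbb E\langle|y|,|u|\rangle^d\le C\kappa$.*

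*Proof.* Fix $x$, and put $\tau_i=1/(\|x\|_1+b_i)\le1$. Let $n_i$ count the points in interval $i$, so that $|y_i|=n_i\tau_i$. We have $\mathbb En_i=q_i$ and $q_i\tau_i=|x_i|$, so $y$ is unbiased. There are $\lceil s(x)\rceil$ points, and the first always lands in an interval. This gives the bounds on $\mathrm{nnz}(y)$.

Let $f$ equal $\tau_i^2$ on interval $i$ and vanish beyond $s(x)$. By our ordering, $f$ is nonincreasing. Its value at a point in any cell after the first is therefore at most its integral over the preceding cell. Hence
$$\sum_in_i\tau_i^2\le f(0)+\int f\le1+\sum_i|x_i|\tau_i\le2.$$
Interval $i$ meets at most $q_i+2$ cells, so $n_i\le q_i+2$. It follows that
$$\|y\|^2\le\sum_i|y_i|\,(|x_i|+2\tau_i)\le\|y\|+4,$$
which gives $\|y\|\le3$.

Finally, the cells contribute independently to $\langle|y|,|u|\rangle$. By Lemma A.1,
$$\mathbb E\big[\langle|y|,|u|\rangle^d\mid x\big]\le C\Big(\langle|x|,|u|\rangle^d+\sum_i|x_i|\,b_i^{1-d}|u_i|^d\Big).$$
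Average over $x$, and use $a_ib_i^{1-d}\le\kappa$ and $\sum_i|u_i|^d\le1$. ∎

*Proof of Theorem 3.1.* Conditional independence of the sparsifications gives $\mathbb E\widehat{\mathcal T}=\mathcal T$. By Lemma B.2, $m\ge CL^3/(\epsilon^2\kappa)$. Apply Lemma A.3(ii) with $K$ the unit ball, $\psi(t)=t$ and $r=h=3$. Its hypotheses hold by Lemmas B.1 and B.3. After adjusting constants, it gives $\|\widehat{\mathcal T}-\mathcal T\|\le\epsilon N\kappa$.

The variables $s(x_j)/(2n)$ lie in $[0,1]$ and have mean at most $\mu$. Also $m\mu\ge CL$. By Chernoff's bound, w.h.p.
$$\sum_js(x_j)\le4n\mu m=O(n\mu^{1-d/2}L^3/\epsilon^2)=O(ng^{d-2}L^3/\epsilon^2).$$
The number of nonzero entries is at most $2d$ times this sum. ∎

## C Proofs of Section 4

**Lemma C.1.** *Let $A\ne0$ be a symmetric $n\times n$ matrix with nonnegative entries. With $O(\log^2n)$ products of $A$ with vectors, one can find a positive vector $\varphi$ such that $A\varphi\le4\|A\|\varphi$.*

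*Proof.* Let $k=\lceil\log_2n\rceil$ and $\varphi_\Lambda=\sum_{t=0}^k(A/\Lambda)^t\mathbf 1$. If $\Lambda\ge2\|A\|$, then
$$(A/\Lambda)\varphi_\Lambda=\varphi_\Lambda-\mathbf 1+(A/\Lambda)^{k+1}\mathbf 1\le\varphi_\Lambda.$$
We have $\|A\|\le\mathbf 1^\top A\mathbf 1\le n\|A\|$. So one of the values $\Lambda=2^{1-t}\,\mathbf 1^\top A\mathbf 1$, for $0\le t\le k$, lies in $[2\|A\|,4\|A\|]$. Try them all, and keep the vector that minimizes $\max_i(A\varphi)_i/\varphi_i$. ∎

**Lemma C.2.** *W.h.p., for all unit vectors $v$,*
$$\frac1m\sum_j\langle z_j,|v|\rangle^d\le C\kappa,\qquad\frac1m\sum_js_j^{d/2}\le Cn^{d/2}\kappa.\tag{1}$$
*On this event, every unit query $u$ satisfies $W'\le Cm\kappa\,ng^{\max\{d-4,0\}}$.*

*Proof.* By Lemma B.3, $\|z_j\|\le3d$ and $\mathbb E|\langle z_j,v\rangle|^d\le C\kappa$. Lemma A.3(ii) then gives the first bound. For the second, note that $s_j\le2d\,s(x_j)$. The variables $(s(x_j)/(2n))^{d/2}$ lie in $[0,1]$ and have mean at most $\kappa$, and $m\kappa\ge CL$. So Chernoff's bound applies.

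For $d=3$, Hölder's inequality and (1) give $W'/m\le Cn\kappa^{2/3}\kappa^{1/3}$.

For $d\ge4$,
$$W'=(3d)^{d-4}\sum_iu_i^2\,\frac{(A\varphi)_i}{\varphi_i}\le C\|A\|.$$
Since $d/(d-2)\le d/2$, Hölder's inequality and (1) give, for unit $v$,
$$\frac{v^\top Av}m\le\Big(\frac1m\sum_js_j^{d/2}\Big)^{2/d}\Big(\frac1m\sum_j|\langle z_j,v\rangle|^d\Big)^{2/d}\le Cn\kappa^{4/d}.$$
By Lemma B.1, $\kappa^{4/d}\le\kappa g^{d-4}$. ∎

*Proof of Theorem 4.1.* Condition on (1) and on the conclusion of Theorem 3.1. By Cauchy–Schwarz and $\|z_j\|\le3d$,
$$|c_j|\le\langle z_j,|u|\rangle^{d-2}\le w_j.$$
So the sampled matrix $Y$ has mean $\widehat{\mathcal T}[u]$ and norm at most $M=9NW/m$. For unit $v$,
$$v^\top\mathbb E[YY^\top]v\le M\,\frac Nm\sum_j|c_j|\langle y_j^1,v\rangle^2\le CMN\kappa,$$
by Hölder's inequality and (1). The same holds for $Y^\top Y$.

By Lemma C.2,
$$\frac MB\le\frac{9NW'}{m\Gamma}\le\frac{\epsilon^2N\kappa}{C'L},$$
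where $C'$ can be made as large as we like through the constant in $\Gamma$. Lemma A.2 gives $\|\widehat H-\widehat{\mathcal T}[u]\|\le\epsilon N\kappa$. Adding the error of Theorem 3.1 proves the error bound.

For the running time, write $w_j=\sum_iG_{ji}f(u_i)$, where $f(t)$ is $|t|$ or $t^2$. The matrix $G$ is nonnegative and independent of $u$, and its row $j$ has the support of $z_j$. Precompute the sums $\sum_jG_{ji}$ and $\sum_js_jG_{ji}$, and the prefix sums of the nonzero entries in each column. Then $W$ and $W'$ take time $O(n)$.

To draw $j$, first draw $i$ in proportion to $f(u_i)\sum_jG_{ji}$, and then draw $j$ in proportion to $G_{ji}$. After $O(n)$ setup this takes time $O(L)$. Forming $Y_j$ in factored form costs $O(s_j)$. The expected sum of the sampled $s_j$ is $BW'/W\le\Gamma+n$, and $B\le\Gamma+1$ because $s_j\ge1$. ∎

*Proof of Theorem 4.2.* Discard coordinates whose slice is zero. Let $A_{jk}=\sum_i|\mathcal S_{ijk}|$, so that $\|A\|\le\sqrt n\,\||\mathcal S|\|$. Take $\varphi$ from Lemma C.1.

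Draw $j$ with probability $u_j^2$. From a precomputed table, draw $(i,k)$ with probability $|\mathcal S_{ijk}|\varphi_k/(A\varphi)_j$. Then swap $j$ and $k$ with probability $1/2$. By AM–GM, the resulting triple has probability
$$P_{ijk}=\frac{|\mathcal S_{ijk}|}2\Big(\frac{u_j^2\varphi_k}{(A\varphi)_j}+\frac{u_k^2\varphi_j}{(A\varphi)_k}\Big)\ge\frac{|\mathcal S_{ijk}u_ju_k|}{4\|A\|}.$$
The vector $\mathcal S_{ijk}u_ju_k\,e_i/P_{ijk}$ thus has mean $\mathcal S(I,u,u)$ and norm at most $M=4\sqrt n\,\||\mathcal S|\|$. Apply Lemma A.2 with $V=M$ and $\delta=\epsilon/(4\sqrt n)$. ∎

## D Proofs of Section 5

Both parts of Theorem 5.1 follow from one estimate in the norm
$$\nu(u)=\max\big\{(\mathbb E|\langle x,u\rangle|^d)^{1/d},\ \|u\|/\sqrt{2n}\big\}.$$

**Lemma D.1.** *W.h.p. over the stored sample, every unit query $u$ has the expected cost and output size stated in Theorem 5.1, and w.h.p. satisfies*
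$$|v^\top(\widehat H-\mathcal T[u])w|\le C\epsilon N\,\nu(u)^{d-2}\nu(v)\nu(w)\qquad\text{for all }v,w.$$

*Proof.* **Stored sample.** Apply Lemma A.3(ii) to $K=\{v:\nu(v)\le(2n)^{-1/2}\}$ with $\kappa=(2n)^{-d/2}$, once for $\psi(t)=t$ and once for $\psi(t)=|t|$. By homogeneity, w.h.p. for all vectors,
$$\Big|\frac1m\sum_j\prod_k\langle x_j,u_k\rangle-\frac{\mathcal T(u_1,\dots,u_d)}N\Big|\le\epsilon\prod_k\nu(u_k),\qquad\frac1m\sum_j|\langle x_j,v\rangle|^d\le2\nu(v)^d.\tag{2}$$
Condition on (2).

**Number of trials.** Let $\pi=\frac1m\sum_j|\alpha_j|^{d-2}$. By (2) and $\nu(u)\ge(2n)^{-1/2}$, we have $\pi+\pi_0\le C\nu(u)^{d-2}$. By Chernoff's bound, w.h.p.
$$\tfrac12(\pi+\pi_0)\le\hat\pi\le\tfrac32(\pi+\pi_0).\tag{3}$$
Computing $\hat\pi$ costs $\tilde O(n/\pi_0)=\tilde O(n^{d/2})$. We always have $\hat\pi\ge\pi_0$, so $R=\tilde O(n^{d/2}/\epsilon^2)$. A trial never costs more than $\tilde O(n)$. Failure of (3) therefore contributes negligibly to the expected time, and to the expected output size if its probability is made at most $n^{-d}$. Condition on a value of $\hat\pi$ satisfying (3).

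**Screening.** Draw $i$ with probability $u_i^2$. The variable $x_{ji}/u_i$ has mean $\alpha_j$ and second moment at most 1. Take the median of $CL$ means, each of $\lceil C/\theta^2\rceil$ such variables. It is within $\theta/4$ of $\alpha_j$, except with probability $(\epsilon/n)^{d+20}$. So w.h.p. all estimates are accurate. In that case a trial is accepted exactly when $|\alpha_j|\ge\theta$.

**Time.** A trial reaches the exact computation only if $\theta<n^{-1/2}$, or $\theta\le2|\alpha_j|$, or its estimate fails. This has probability $O(\pi+\pi_0)$. By (3), the expected number of exact computations is $O(nL/\epsilon^2)$. They cost $\tilde O(n^2/\epsilon^2)$ in total, and they include all accepted trials.

Up to logarithms, the expected cost of screening one trial is
$$\int_{n^{-1/2}}^1t^{-2}\,(d-2)\,t^{d-3}\,dt=\begin{cases}O(\sqrt n),&d=3,\\O(\log n),&d\ge4.\end{cases}$$
Multiplying by $R$ gives $\tilde O(n^{\max\{2,d/2\}}/\epsilon^2)$.

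**Error.** Define
$$H=\frac1m\sum_j\alpha_j^{d-2}x_jx_j^\top,\qquad G=\frac1m\sum_j|\alpha_j|^{d-2}x_jx_j^\top+\frac{\hat\pi}nI.$$
For one trial, put
$$Y=\mathbf 1\{|\alpha_j|\ge\theta\}\operatorname{sgn}(\alpha_j)^{d-2}\,G^{-1/2}x_jx_j^\top G^{-1/2}.$$
Then $\mathbb EY=G^{-1/2}HG^{-1/2}$, $\|Y\|\le n/\hat\pi$ and $\mathbb EY^2\preceq(n/\hat\pi)I$. Apply Lemma A.2 with $V=1$, and intersect with the event that all estimates are accurate. W.h.p.,
$$|v^\top(\widehat H/N-H)w|\le\epsilon\sqrt{v^\top Gv\cdot w^\top Gw}\qquad\text{for all }v,w.$$
Hölder's inequality, (2), (3) and $\|v\|^2\le2n\,\nu(v)^2$ give $v^\top Gv\le C\nu(u)^{d-2}\nu(v)^2$. The remaining error $H-\mathcal T[u]/N$ is bounded by (2). ∎

*Proof of Theorem 5.1.* (a) We have
$$N\le n^{d/2-1}\sum_l\|X_l\|_d^d=n^{d/2-1}\sum_i\|e_i\|_X^d\le n^{d/2}\sigma(X).$$
Hence $N\nu(v)^d\le\sigma(X)$ for every unit $v$, and Lemma D.1 gives the claim.

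(b) We use Lewis weight overestimates (Jambulapati et al., 2022, Definition 2.4 and Lemma 2.5). Their algorithm solves polylogarithmically many linear systems in matrices $XDX^\top$, with $D$ diagonal. W.h.p. it returns positive weights $\omega_l$ such that
$$\sum_l\omega_l\le2n,\qquad X_l^\top Q^{-1}X_l\le\omega_l^{2/d},\qquad\text{where }Q=\sum_l\omega_l^{1-2/d}X_lX_l^\top.$$
Inverses are taken on the span of the samples.

Run our algorithm on $X'=Q^{-1/2}X$. Its normalizing constant satisfies $N'\le\sum_l\omega_l\le2n$. For $v'=Q^{1/2}v$, we have $\|v'\|_{X'}=\|v\|_X$. Hölder's inequality gives
$$\|v'\|^2=v^\top Qv\le(2n)^{1-2/d}\|v\|_X^2\le2n\,\|v\|_X^2/(N')^{2/d}.$$
So the norm $\nu'$ associated with $X'$ satisfies $N'\nu'(v')^d=\|v\|_X^d$.

Given $u$, compute $u'=Q^{1/2}u$ in time $O(n^2)$. If $u'=0$, return 0. Otherwise query $u'/\|u'\|$ and multiply the answer by $\|u'\|^{d-2}$. In the output, replace each stored vector $x'_j$ by $Q^{1/2}x'_j$. This is a rescaled column of $X$, which we also store. Lemma D.1 now gives (b). ∎

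*Proof of Lemma 5.2.* Let $e=\|u-U_i\|\le1/(8\rho)$. Then
$$\widehat Hu=\lambda_i\langle u,U_i\rangle^{d-1}U_i+\zeta,\qquad\|\zeta\|\le\lambda_{\max}e^2+\|\mathcal E\|+\delta.$$
The coefficient of $U_i$ is at least $\lambda_{\min}/2$. After normalization, the new error is at most
$$4\|\zeta\|/\lambda_{\min}\le e/2+4(\|\mathcal E\|+\delta)/\lambda_{\min}\le1/(8\rho).$$
Induction completes the proof. ∎

## E Proofs of Section 6

Unused coordinates are set to zero. The hard instances consist of many samples of norm about one whose moment tensor still has bounded norm.

**Lemma E.1.** *Let $X_1,\dots,X_p$ be i.i.d. vectors of norm at most $\sqrt2$, with $2\le p\le n^d$. Suppose $\mathbb E|\langle X_l,u\rangle|^d\le C/p$ for all unit $u$. Suppose also that $\max_{l\ne l'}|\langle X_l,X_{l'}\rangle|\le n^{-1/9}$ with probability $1-o(1)$. Then, for large $n$, $\sigma(X)\le C_0$ with probability at least $0.99$, for a constant $C_0\ge1$.*

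*Proof.* Put $h=(\log n)^{-3}$ and $\psi(t)=\min\{|t|,h\}$. In Lemma A.3(i) with $m=p$, both $\kappa$ and $\Delta$ are $O(1/p)$. Therefore
$$\mathbb E\sup_{\|u\|=1}\sum_l\psi(\langle X_l,u\rangle)^d=O(1).$$
By Markov's inequality, this controls the terms with $|\langle X_l,u\rangle|\le h$.

When the pairwise inner products are small, any set of at most $\lceil4/h^2\rceil$ columns has a Gram matrix of norm at most 3. So, for each unit $u$, fewer than $\lceil4/h^2\rceil$ columns satisfy $|\langle X_l,u\rangle|>h$. Their squared inner products with $u$ sum to at most 3. They therefore contribute at most $3^{d/2}$ to $\|u\|_X^d$. ∎

*Proof of Theorem 6.1(a).* Each sample has the form $X_l=(k_l,\eta v_l)\in\mathbb R^{2n}$, where the unit vectors $k_l$ and $v_l$ are all independent. We show that querying the key $k_l$ reveals most of $v_l$.

**Nonnegative instance.** For $s\le n$, define a distribution $\mathcal D_s$ as follows. Fix $s$ disjoint blocks of $\lfloor n/s\rfloor$ coordinates, and put $s^{-1/2}$ at one uniform position in each block. By Lemma A.1, for $v\sim\mathcal D_s$ and unit $u$,
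$$\mathbb E|\langle v,u\rangle|^d\le C\big((s/n)^{d/2}+s^{1-d/2}/n\big).\tag{4}$$
For $3/g\le\eta\le1$, take
$$p=\lceil g^d\rceil,\qquad t=\lceil n/g^2\rceil,\qquad t'=\lceil t/\eta^2\rceil\le n/2,\qquad k_l\sim\mathcal D_t,\qquad v_l\sim\mathcal D_{t'}.$$
We have $g^{2d-2}=n^{d/2}$, $t'\ge t$ and $\eta^2t'\le2t$. So (4) gives $\mathbb E|\langle X_l,u\rangle|^d\le C/p$, uniformly in $\eta$.

For $l\ne l'$, the inner product $\langle X_l,X_{l'}\rangle$ is a sum of independent terms, one per block. Its mean is $O(t/n)=O(n^{-1/2})$. The squared ranges of the terms sum to at most $2/t\le2n^{-1/4}$. By Hoeffding's inequality, except with superpolynomially small probability,
$$|\langle X_l,X_{l'}\rangle|\le n^{-1/9}\quad\text{and}\quad|\langle k_l,k_{l'}\rangle|\le n^{-1/9}\qquad\text{for all }l\ne l'.\tag{5}$$
Lemma E.1 applies, with $C_0$ independent of $\eta$. Choose $\eta=20C_0\epsilon$, which is admissible if $\epsilon_0\le1/(20C_0)$. Call the $t'$ positions of $v_l$ its *symbols*.

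**Signed instance.** Take $p=\lceil n^{d/2}\rceil$ and $\eta=1$. Let $k_l$ and $v_l$ be uniform in $\{\pm n^{-1/2}\}^n$. Khintchine's inequality gives the moment bound, and Hoeffding's gives (5). The symbols of $v_l$ are its $t'=n$ signs.

**Decoding.** In either instance, give the decoder all the keys, and query $u=(k_l,0)$. The last $n$ coordinates of $\mathcal T[u]u/\eta$ equal
$$v_l+\sum_{l'\ne l}\gamma_{l'}v_{l'},\qquad\gamma_{l'}=\langle k_l,k_{l'}\rangle^{d-1}.$$
The decoder subtracts the known vector $\sum_{l'\ne l}\gamma_{l'}\mathbb Ev_{l'}$. By independence, (5) and the moment bound, the remaining interference has expected squared norm at most
$$\mathbb E\sum_{l'\ne l}\gamma_{l'}^2\le n^{-(d-2)/9}\sum_{l'\ne l}\mathbb E|\langle k_l,k_{l'}\rangle|^d+o(1)=o(1).$$
With probability at least $2/3-0.01$, the sketch adds an error of at most $\epsilon C_0/\eta\le0.05$. So with probability at least $0.65$, the decoder holds a vector within $0.1$ of $v_l$.

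It guesses each symbol by taking the largest coordinate of the block, or the sign of the coordinate in the signed instance. A wrong guess contributes at least $1/(2t')$ to the squared error. So at most $2\%$ of these guesses are wrong. On average over all $pt'$ symbols, a guess is correct with probability at least $0.63$.

The symbols are independent of each other, of the keys and of the sketch's random coins. They are uniform on an alphabet of size at least 2. By Fano's inequality, the sketch has at least $(1-H_2(0.37))\,pt'>0.04\,pt'$ bits, where $H_2$ is binary entropy. This is $\Omega(ng^{d-2}/\epsilon^2)$ in the nonnegative instance and $\Omega(n^{d/2+1})$ in the signed one. ∎

*Proof of Theorem 6.1(b).* For an $n\times n$ matrix $A$ with $\|A\|\le1$, take the samples $2^{-n/d}(1,\xi,A\xi)$ for all $\xi\in\{\pm1\}^n$. Khintchine's inequality gives $\sigma(X)\le C$. The slice at the first coordinate vector contains $A$ as a block. By comparing volumes, there are at least $2^{n^2}$ such matrices at pairwise spectral distance at least $1/2$. For small $\epsilon_0$, their slices need distinct descriptions.

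For nonnegative data, take the single sample $(1,v)$, where $v\in\{0,n^{-1/2}\}^n$ ranges over a code of size $2^{\Omega(n)}$ and Hamming distance at least $n/4$. The same slice contains $v$, and the same argument applies. ∎

*Proof of Theorem 6.1(c).* Let $p=\lceil n^{d/2}\rceil$. Draw $u,X_1,\dots,X_p$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Obtain $X'$ by replacing a uniformly random column $X_l$ with $u$. Then $|X'|=|X|$.

Both matrices have i.i.d. columns. By Lemma E.1, both $\sigma(X)$ and $\sigma(X')$ are at most $C_0$ with probability at least $0.98$. The two values to be estimated differ by $1-\langle X_l,u\rangle^d$, which is at least $1/2$ with probability $1-o(1)$.

Suppose the algorithm reads at most $p/10$ entries. Run it on both inputs with the same coins. With probability at least $0.9$, it never reads column $l$, and so gives the same answer twice. Both answers are correct with probability at least $1/3$. All these events occur together with positive probability, which is impossible if $2\epsilon_0C_0<1/2$. ∎
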